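# Tight Bounds for Verification of Hierarchical Artifact Systems over Linearly-Cyclic Schemas

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Artifact Systems model a data-driven workflow as a tree of tasks that query a database and update private artifact relations. Deutsch, Li and Vianu proved their verification decidable and stated elementary space bounds for acyclic and linearly-cyclic database schemas. We determine how far these bounds can be improved. The *rank* of such a schema is the largest number of foreign key cycles that one navigation can enter and leave. If arithmetic is allowed, a final numeric attribute counts as one more cycle.

For every fixed schema of rank $d\ge1$, verification of systems of size $N$ and fixed depth $h\ge2$ takes space doubly exponential in $N^{\Theta(h^d)}$. It is 2EXPSPACE-complete at each such depth and 3EXPSPACE-complete at unbounded depth. Three of the published bounds are therefore attained by schemas with one relation, and two of these bounds are false for a schema with two relations. Without artifact relations, verification is in EXPSPACE for arbitrary schemas, and is coNEXPTIME-complete if arithmetic is linear or absent.

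## 1. Introduction

Artifact systems describe business processes by declarative services that act on evolving records and consult a database. Their verification problem asks whether a temporal property holds for all runs on all databases. It was first studied for flat systems [8, 7]. Deutsch, Li and Vianu [9] then introduced *Hierarchical Artifact Systems* (HAS), which have a hierarchy of tasks, updatable artifact relations and arithmetic. They proved that properties in the logic HLTL-FO are decidable for this model.

The space bounds in [9] depend on the foreign keys. For arbitrary schemas they are towers of exponentials. For acyclic schemas, and for *linearly-cyclic* schemas, in which no relation lies on two cycles, they are elementary. These cases are singled out in [9] as the ones closest to practice. No matching lower bounds are given there.

The present paper supplies such lower bounds and shows that the cost is governed by a parameter absent from [9], the *rank* $d$ of the schema. Write $2\text{-exp}(x)=2^{2^x}$, let $N$ be the size of the system and property, and let $h$ be the depth of the hierarchy. For every fixed linearly-cyclic schema of rank $d\ge1$, we show that space $2\text{-exp}(N^{O(h^d)})$ suffices. We also show that space $2\text{-exp}(N^{\Omega(h^d)})$ is necessary at every fixed depth $h\ge2$.

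Table 1 compares this with [9]. In the table, $\mathcal{DB}_r$ is a chain of $r\ge1$ self-referencing relations that ends in a numeric attribute.

| Schema | Arithmetic | Stated in [9] | This paper |
|---|---|---|---|
| acyclic, with a numeric attribute | yes | $2\text{-exp}(N^{O(h)})$ | $2\text{-exp}(N^{\Theta(h)})$ |
| $\mathcal{DB}_r$ | no | $2\text{-exp}(N^{O(h)})$ | $2\text{-exp}(N^{\Theta(h^r)})$ |
| $\mathcal{DB}_r$ | yes | $2\text{-exp}(N^{O(h^2)})$ | $2\text{-exp}(N^{\Theta(h^{r+1})})$ |

*Table 1: Space complexity with artifact relations. Hidden constants depend only on the schema.*

The results have three consequences.

- The cost of arithmetic in [9] is unavoidable. With linear arithmetic and one ternary artifact relation, verification is 3EXPSPACE-complete for a single table with no foreign keys.
- The two bounds for linearly-cyclic schemas with artifact relations are optimal for $\mathcal{DB}_1$ and unconditionally false for $\mathcal{DB}_2$. Our upper bound replaces them.
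- Without artifact relations, the towers in [9] collapse to a single exponential, for all schemas.

Two observations explain the exponent $h^d$. First, a list along one cycle can serve as a table of waypoints for a list along the next cycle. Each level of the hierarchy then multiplies the distance that can be checked on the second list by the distance that can be checked on the first. Second, a real number under the doubling map behaves like one more list.

The paper is organized as follows. Section 2 recalls the model and defines the rank. Sections 3 and 4 give the lower and upper bounds, and Section 5 treats systems without artifact relations. We discuss related work in Section 6 and then conclude. The longer proofs are in the appendix.

## 2. Framework

We use the model of [9], which we recall briefly.

**Databases and conditions.** Each relation of a schema has a key ID, foreign key attributes, and numeric attributes ranging over $\mathbb R$. A database is a finite instance satisfying the keys and foreign keys. An ID variable holds $\mathtt{null}$ or an ID, which need not occur in the database. A numeric variable holds a real. A *condition* is a quantifier-free formula built from relational atoms and equalities. With arithmetic, it may also contain polynomial inequalities, written with $+$, $\times$ and integer constants.

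**Tasks.** A HAS is a rooted tree of tasks, with a condition $\Pi$ on the inputs of the root. Its depth $h$ is the number of tasks on a longest branch. A task has variables, some of which are inputs. It also has a tuple $\bar s$ of ID variables and an artifact relation $S$, a set of tuples of length $|\bar s|$. There are three kinds of services.

- An *internal service* requires a pre-condition and gives the non-input variables arbitrary new values satisfying a post-condition. It may insert the old value of $\bar s$ into $S$. It may then *retrieve*, that is, remove from $S$ a tuple that becomes the new value of $\bar s$.
- The *opening service* $\sigma^o_C$ of a child $C$ is guarded by a condition on the parent. It copies variables of the parent to the inputs of $C$. The other variables of $C$ start as $\mathtt{null}$ or $0$, and its artifact relation starts empty.
- The *closing service* $\sigma^c_C$ is guarded by a condition on $C$. It copies the return variables of $C$ to non-input variables of the parent. An ID variable is overwritten only if it is $\mathtt{null}$.

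**Runs.** A *local run* of a task $T$ starts with $\sigma^o_T$ and continues with internal services of $T$ and openings and closings of its children. Cutting it before every internal service divides it into *segments*. Each child is opened at most once per segment.

A local run is *returning* (it ends with $\sigma^c_T$), infinite, or *blocking* (it is finite and some child opened in its last segment is not closed). Apart from this last case, an opened child is closed in the same segment. A *tree of local runs* attaches to each opening a local run of the child with matching input. That run returns, with matching output, exactly when the child is closed. The root never returns.

**Properties.** An HLTL-FO formula for $T$ is an LTL formula evaluated on local runs of $T$. Its propositions are conditions, services, and expressions $[\psi]_C$. The last holds when the child $C$ is being opened and the resulting run satisfies $\psi$. *Verification* asks whether a formula for the root holds in all trees of local runs on all databases. As in the algorithms of [9], formulas have no global variables or set atoms; Appendix B.5 of [9] eliminates these.

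**Rank.** The *navigation graph* of a schema has a node for each relation and a node $\mathbb R$. Each foreign key is an edge to the relation it references, and each numeric attribute is an edge to $\mathbb R$. The schema is *linearly-cyclic* if no relation lies on two simple cycles, where parallel edges give different cycles. This includes acyclic schemas.

A walk *leaves* a cycle if it takes an edge that starts on the cycle and does not belong to it. In a linearly-cyclic schema the walk cannot come back.

**Definition 1.** The *weight* of a walk is the number of cycles it leaves, plus one if arithmetic is allowed and its last edge is a numeric attribute. The **rank** of a linearly-cyclic schema is the largest weight of a walk.

**Example 2.** The schema $\mathcal{DB}_r$ has relations $R_j(\mathit{ID},\mathit{next},\mathit{down})$ for $1\le j\le r$. In $R_j$, attribute $\mathit{next}$ references $R_j$. Attribute $\mathit{down}$ references $R_{j+1}$ if $j<r$ and is numeric if $j=r$. The rank is $r$ without arithmetic and $r+1$ with it.

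**A generic instance.** It is convenient to run all systems on one infinite instance $U$. Start from the empty instance. In each of $\omega$ stages, add a fresh copy of every finite extension of every finite subinstance built so far. Also provide infinitely many *dangling* IDs, which occur in no tuple.

Every finite set of tuples of $U$ lies in a finite subinstance. Moreover, take finitely many new tuples that reference each other or tuples of $U$. Then $U$ contains a copy of them whose IDs avoid any given finite set. We refer to this as *creating* tuples, and we fill unspecified attributes arbitrarily. Since conditions are quantifier-free, we have the following.

**Fact 3.** *Up to renaming IDs, a tree of local runs on a database is a tree on $U$, and a tree on $U$ that uses finitely many values is a tree on a database.*

**Tools.** We use two classical results.

- **(V)** For vector addition systems with states (VASS), reachability of a control state is EXPSPACE-hard under polynomial-time reductions [15]. Reachability and repeated reachability of a control state are in EXPSPACE [16, 12].
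- **(R)** Consider a quantifier-free formula of size $M$ in $m\ge2$ real variables. In time $M^{m^{O(1)}}$, one can eliminate a block of existential quantifiers placed in front of it, and one can list the realizable sign vectors of its polynomials [2].

## 3. Lower Bounds

Fix a linearly-cyclic schema of rank $d\ge1$ and numbers $n,h\ge2$. Put
$$E=\sum_{i=0}^d\binom{h-1}{i},\qquad L=n^E .$$
Then $E\ge h$ and $E=\Theta(h^d)$.

The plan is as follows. We let a single ID stand for a word of $L$ bits, and build a chain of $h-1$ tasks that tests any one of these bits. The root stores such IDs in its artifact relation, and thereby maintains a counter for each of $2^{\Omega(L)}$ names.

### 3.1 Reading Long Words

Choose a walk of weight $d$. Let $C_1,C_2,\dots$ be the cycles it leaves, and let $R_j$ be the relation at which it leaves $C_j$. The elements of *sort* $j$ are the IDs of the $R_j$-tuples of $U$. The function $\mathit{next}_j$ navigates once around $C_j$. There are two cases for the last sort.

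1. The walk leaves $d$ cycles, the last one by an attribute $B$. Let $\mathit{bit}(y)=1$ iff $y.B=\mathit{one}$, where $\mathit{one}$ is an input variable of the root. A *handle* is an element $x$ of sort $d$, and $\mathit{start}(x)=x$.
2. The walk leaves $d-1$ cycles and ends with a numeric attribute $A$. Sort $d$ is then $\mathbb R$. Let $\mathit{bit}(y)=1$ iff $2y\ge1$, and let $\mathit{next}_d(y)=2y-\mathit{bit}(y)$. A *handle* is the ID $x$ of a tuple with attribute $A$, and $\mathit{start}(x)=x.A$.

For $j<d$, the function $\mathit{down}_j$ follows the walk from its exit at $R_j$ to sort $j+1$. All these functions are definable by conditions with auxiliary variables. Arithmetic is needed only in case 2, and it is linear.

For a handle $x$, let $\mathit{word}(x)\in\{0,1\}^L$ have $i$-th letter $\mathit{bit}(\mathit{next}_d^{\,i}(\mathit{start}(x)))$, for $0\le i<L$. We need two facts.

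- **(F1)** For $j<d$ and elements $v_0,\dots,v_p$ of sort $j+1$, some $z$ of sort $j$ satisfies $\mathit{down}_j(\mathit{next}_j^{\,q}(z))=v_q$ for all $q\le p$.
- **(F2)** For a suitable value of $\mathit{one}$, every word in $\{0,1\}^L$ is the word of infinitely many handles.

For (F1), create a list along $C_j$ and attach to its $q$-th element a new path to $v_q$. There is no conflict, because $\mathit{down}_j$ begins with an edge outside $C_j$. For (F2), create a labeled list in case 1, and use a dyadic rational in $[0,1)$ in case 2.

A *Boolean variable* is an ID variable that is only compared with $\mathtt{null}$, which stands for $0$. Tuples of Boolean variables hold integers in binary. With auxiliary variables, a condition can evaluate a Boolean circuit.

**Definition 4.** A **checker** of height $t\ge1$ is a chain of $t$ tasks without artifact relations or return variables, together with a formula $\theta$ for its top task $C$ that implies $\mathbf F\sigma_C^c$. It *accepts* $\bar a$ if $\theta$ holds in some tree of local runs on $U$ rooted at a run of $C$ with input $\bar a$. A relation is **$t$-checkable** if it has a definition
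$$\exists\bar w\,\bar w'\,\big(\alpha(\bar p,\bar w,\bar w')\wedge X(\bar w)\big),$$
where $\alpha$ is a condition and $X$ is the relation accepted by a checker of height $t$. For $t=0$, the conjunct $X$ is absent.

The $t$-checkable relations are closed under existential quantification and under conjunction with conditions. One more task provides a universal quantifier.

**Lemma 5.** *If $Y(\bar p,\bar b)$ is $t$-checkable and $\bar b$ is Boolean, then $\forall\bar b\,Y$ is $(t+1)$-checkable. The total size grows by an additive term polynomial in the number of variables involved.*

Now let $L_j(t)=n^{\binom t0+\dots+\binom tj}$. Then $L=L_d(h-1)$, and
$$L_0(t)=L_j(0)=n,\qquad L_j(t+1)=L_{j-1}(t)\,L_j(t).$$
Let $J_t(\bar i,\bar x,\bar y)$ state that, for all $1\le j\le d$, the element $x_j$ has sort $j$, $i_j\le L_j(t)$, and $y_j=\mathit{next}_j^{\,i_j}(x_j)$.

**Lemma 6.** *For $t\le h-1$, the relation $J_t$ is $t$-checkable. Its definition can be constructed in time polynomial in $n+h$.*

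Intuitively, a long jump in sort $j$ is cut into short jumps, whose endpoints are listed in sort $j-1$. One call to the child both locates an entry of the list and checks the short jump that starts there. Both lemmas are proved in Appendix A.

It follows that the relation "$x$ is a handle and $\mathit{word}(x)_i=v$" is $(h-1)$-checkable.

### 3.2 Simulation by the Root

A *bag machine* is a nondeterministic Turing machine with a finite binary tape and a multiset of words, its *bag*. Initially the tape holds a linear-size encoding of the input followed by zeros, and the bag is empty. Instruction *put* adds a copy of the tape to the bag. Instruction *take* removes some word that agrees with the tape on all even positions, and blocks if there is none.

**Lemma 7.** *Let $f(p)\ge p$ be space-constructible. For every language in $\mathrm{DSPACE}(2\text{-exp}(f))$ there are a bag machine and a constant $c$ such that, on any tape of length at least $c\,f(|w|)$, the machine accepts $w$ iff $w$ is in the language.*

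**Lemma 8.** *Let $\mathcal M$ be a bag machine and $w$ an input whose encoding has length at most $n$. One can construct a HAS of depth $h$ and a property that it violates iff $\mathcal M$ accepts $w$ on a tape of length $L$. The construction takes time polynomial in $|\mathcal M|+n+h$, with a degree that depends only on the schema. Only the root has an artifact relation, and its arity is 3.*

The proofs are in Appendix A. The difficulty in Lemma 8 is that a task never holds two stored tuples at once. The root therefore marks a tuple by letting a child fill in a null component. It can then retrieve that same tuple repeatedly and compare two words one bit at a time.

**Theorem 9.** *Fix a linearly-cyclic schema of rank $d\ge1$. There is $\varepsilon>0$ such that, for every fixed $h\ge2$, verification at depth $h$ is 2EXPSPACE-hard and cannot be done in space $2\text{-exp}(N^{\varepsilon h^d})$. At unbounded depth it is 3EXPSPACE-hard. These bounds hold with a single artifact relation of arity 3, and with at most linear arithmetic.*

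*Proof.* We combine Lemmas 7 and 8, using the closure of deterministic space classes under complement.

For $f(p)=p^a$, take $n=\Theta(|w|^a)$. This gives 2EXPSPACE-hardness at any fixed $h\ge2$. For $f(p)=2^{p^a}$, take $n=\Theta(|w|)$ and $h=|w|^a+O(1)$. Since $L\ge2^h$, this gives 3EXPSPACE-hardness.

Now fix $h$. By the space hierarchy theorem, some language is decidable in space $2\text{-exp}(|w|^E)$ but not in space $2\text{-exp}(|w|^{E/2})$. Taking $n=\Theta(|w|)$ reduces its complement to instances of depth $h$ and size $N=O(|w|^{c_0})$, where $c_0$ depends only on the schema. Hence space $2\text{-exp}(N^{E/(3c_0)})$ does not suffice. Finally, $E=\Theta(h^d)$. ∎

**Comparison with the published bounds.** For $\mathcal{DB}_2$ and large $h$, Theorem 9 contradicts the entries $2\text{-exp}(N^{ch})$ and $2\text{-exp}(N^{ch^2})$ for linearly-cyclic schemas in Tables 1 and 2 of [9].

The discrepancy can be traced to Appendix C.3 of [9]. There, the navigation depth of a task is bounded by $1+(a\delta)^rk$, where $\delta$ is the navigation depth of its children, and $a$, $r$, $k$ count attributes, relations and variables. The recurrence is solved as $O((ak)^{rh})$. However, each step raises $\delta$ to the power $r$, so for $r\ge2$ the exponent grows like $r^h$. Correcting this calculation gives a bound far above Theorem 9, and a different abstraction is needed.

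## 4. Upper Bounds

Fix again a linearly-cyclic schema of rank $d\ge1$. As in [9], we summarize tasks bottom-up using VASS. Instead of one navigation depth, we keep a separate budget for each level of cycles.

### 4.1 Symbolic Representation

The *level* of a cycle, and of its edges, is one plus the largest number of cycles left by a walk ending on it. The cycles met by a walk have strictly increasing levels. By Definition 1, all levels are at most $d+1$, and a cycle of level $d+1$ cannot be left. With arithmetic, a walk that ends in $\mathbb R$ meets only levels up to $d-1$.

A *term* is a variable, or an expression $x.w$ with $x$ an ID variable and $w$ a nonempty walk. The latter is defined when $x$ identifies a tuple of the relation where $w$ starts.

Our formulas will have at most $k$ variables, where $N\le k=O(N^2)$. Let $g$ be the number of pairs consisting of a relation and a set of edges. Put
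$$K=2k(g+1),\qquad \Lambda_j(t)=K^{\binom{t+j}{j}} .$$
A **$t$-term** is a term that makes fewer than $\Lambda_j(t)$ steps along edges of level $j$, for each $j$.

A walk is determined by its start, the set of non-cycle edges it uses, and its number of steps at each level. Hence
$$\#\{t\text{-terms using no level above }j\}\;<\;K\prod_{i=1}^j\Lambda_i(t)\;=\;\Lambda_j(t+1).\tag{1}$$

We only need $t\le2h$. Set
$$l=\Lambda_d(2h+1)=N^{O(h^d)},\qquad m=\Lambda_{d-1}(2h+1)=N^{O(h^{d-1})}.$$
There are fewer than $l$ numeric $t$-terms, and fewer than $m$ if arithmetic is allowed.

A **$t$-formula** is a Boolean combination of atoms $x=\mathtt{null}$, atoms "$x$ identifies an $R$-tuple", equalities between ID-valued $t$-terms, and *numeric atoms*. With arithmetic, numeric atoms are polynomial inequalities in numeric $t$-terms. Without it, they are equalities among such terms and $0$. An atom with an undefined term is false. Every condition can be written as a $0$-formula.

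**Definition 10.** The **$t$-shape** of a tuple is the following graph, up to isomorphism. Its vertices are the values of the defined ID-valued $t$-terms, and its edges are the references these terms follow. Edges are labeled by attributes. Each vertex is labeled by its relation, or as dangling or null, and by the variables whose value it is.

A **type** for a set of $t$-formulas is a satisfiable formula that specifies exactly a $t$-shape and the truth values of all numeric atoms in the set.

To state size bounds, fix a sufficiently large constant $a$. Write $M^+=(2^{l^a}M)^{m^a}$ with arithmetic, and $M^+=2^{l^a}$ without.

**Lemma 11.** *The types for a set of $t$-formulas of total size $M$ have total size at most $M^+$. They can be listed in space polynomial in $M+M^+$.*

In the $t$-shape of $\bar p\,\bar c$, call a non-null vertex *anchored* if it is reachable from an entry of $\bar p$, and *free* otherwise.

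**Lemma 12.** *Let $t<2h$.*

*(i) If $\varphi(\bar x,\bar y)$ is a $t$-formula of size $M$, then $\exists\bar y\,\varphi$ is equivalent on $U$ to a $(t+1)$-formula of size at most $M^+$, computable in space polynomial in $M+M^+$.*

*(ii) Each anchored vertex is the value of a $(t+1)$-term in $\bar p$ that depends only on the shape.*

*(iii) The free entries of $\bar c$ can be replaced by IDs outside any given finite set, without changing the $t$-shape of $\bar p\,\bar c$ or the truth of any $t$-formula.*

The reason is that a simple path inside a shape makes at most as many steps at level $j$ as the shape has edges of that level. By (1), this number depends only on the budgets of levels up to $j$. See Appendix B for the proofs.

### 4.2 Symbolic Verification

For a task $T$, let $\beta$ be a truth assignment to the formulas $\psi$ such that $[\psi]_T$ occurs in the property. For the root, $\beta$ assigns a value to the property itself. We define two *summaries*.

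- $\mathit{Ret}_{T,\beta}(\bar a,\bar b)$ holds if some tree of local runs on $U$ is rooted at a returning run of $T$ with input $\bar a$, output $\bar b$ and truth values $\beta$.
- $\mathit{Div}_{T,\beta}(\bar a)$ is defined in the same way for runs that do not return.

The *height* of a task is the depth of its subtree.

**Lemma 13.** *The summaries of a task of height $i$ are definable by $2i$-formulas of size $2^{N^{O(h^d)}}$, which can be computed in space $2\text{-exp}(N^{O(h^d)})$. Every tuple in a summary is witnessed by a tree that uses finitely many values.*

The proof is in Appendix B. By the lemma and Fact 3, the property is violated iff $\Pi\wedge\mathit{Div}_{T,\beta}$ is satisfiable on $U$, where $T$ is the root and $\beta$ makes the property false. This is decided by listing types. Together with Theorem 9, we obtain the main result.

**Theorem 14.** *Fix a linearly-cyclic schema of rank $d\ge1$. Verification can be done in space $2\text{-exp}(N^{O(h^d)})$, for artifact relations of any arity. At every fixed depth $h\ge2$, the exponent is optimal up to a factor that depends only on the schema, and the problem is 2EXPSPACE-complete. At unbounded depth it is 3EXPSPACE-complete.*

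## 5. Verification without Artifact Relations

Without artifact relations, the segments of a local run share only their input. A counterexample can then be shortened so that it has exponentially many distinct segments, whatever the schema.

**Theorem 15.** *For HAS of unbounded depth without artifact relations, over arbitrary schemas, verification is in EXPSPACE. If arithmetic is linear or absent, it is in coNEXPTIME. In that case it is coNEXPTIME-complete for every fixed schema that has rank at least 1 or is not linearly-cyclic.*

The proof is in Appendix C. For cyclic schemas, this replaces the towers of height $h$ and $h+1$ in [9].

## 6. Related Work

Flat artifact systems were studied in [8], and with dependencies and arithmetic in [7]. The model, the use of one VASS per task, and the decomposition of runs into segments and life cycles of stored tuples all come from [9]. Our anchored tuples play the role of its input-bound types. All statements about [9] refer to the 2016 version; we have not compared them with the later journal version. The verifier VERIFAS [14] handles a variant with acyclic schemas and no arithmetic, where the rank is 0. Tight bounds for a different model of data-aware systems appear in [1].

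Verification by amalgamation of databases is due to Bojańczyk, Segoufin and Toruńczyk [3]. Quantifier elimination for foreign keys is known through covers [11] and model completions [5]. Lemma 12 is a quantitative form of it, and the new ingredient is the budget per level.

Reusing one subformula under a universal quantifier goes back to Stockmeyer and Meyer [18]. Fischer and Rabin [10] use short formulas with addition to access long strings coded by numbers, and Brown and Davenport [4] iterate a piecewise linear map to obtain many cells. We combine these ideas with waypoint tables and with Lipton's lower bound [15]. Theorem 15 parallels the NEXPTIME-completeness results for non-recursive programs and recursion-free Horn clauses [13, 17].

## 7. Conclusion

For fixed linearly-cyclic schemas of rank $d\ge1$, verification of HAS takes space doubly exponential in $N^{\Theta(h^d)}$. Each further cycle that a navigation can leave raises the degree by one, and arithmetic at the end of the navigation has exactly the same effect.

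We have not treated artifact relations over schemas of rank 0 or over general cyclic schemas. Two questions about systems without artifact relations also remain unsettled here. One is the gap between coNEXPTIME and EXPSPACE for nonlinear arithmetic. The other is whether the bound $N^{O(h)}$ stated in [9] for linearly-cyclic schemas without arithmetic holds, since its derivation uses the recurrence discussed in Section 3.

## Appendix A. Lower Bounds

Throughout this appendix, $\Pi$ and the opening and closing conditions of non-root tasks are *true*.

### A.1 Proof of Lemma 5

Let $Y$ be defined by a condition $\alpha$ and a checker with top task $C$ and formula $\theta$. The new task $T$ has inputs $\bar p$ and further variables $\bar b,\bar w,\bar w'$. Its child $C$ receives $\bar w$. Its only internal service, $\mathit{step}$, has pre-condition *true* and post-condition $\alpha$.

Write $\mathbf N\chi$ for $\mathbf X(\neg\mathit{step}\ \mathbf U\ (\mathit{step}\wedge\chi))$, which says that there is a next step and $\chi$ holds there. The formula for $T$ is the conjunction of
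$$\mathbf F\sigma^c_T,\qquad \mathbf N(\bar b=\bar0),\qquad \mathbf G(\mathit{step}\to\mathbf X[\theta]_C),$$
$$\mathbf G\Big(\mathit{step}\wedge\bar b\ne\bar1\ \to\ \bigwedge_i\big(\mathbf Nb_i\leftrightarrow(b_i\oplus\textstyle\bigwedge_{j<i}b_j)\big)\Big).$$
For $t=0$ we omit $C$ and the third conjunct.

The last conjunct increments $\bar b$ from one step to the next. It also forces a next step to exist, because the incremented value has a nonzero bit. So in a satisfying run, every value of $\bar b$ occurs at some step. At that step $\alpha$ holds and $C$ accepts $\bar w$. The inputs never change, so $\forall\bar b\,Y(\bar p,\bar b)$ holds.

Conversely, witnesses for all values of $\bar b$, taken in increasing order, form a satisfying run. The condition $\alpha$ and the old checker are each used once, which gives the size bound. ∎

### A.2 Proof of Lemma 6

For $t=0$, use auxiliary variables $u_0,\dots,u_n$ for each sort $j$. Require $u_0=x_j$, $u_{q+1}=\mathit{next}_j(u_q)$ for $q<n$, and $\bigvee_{q\le n}(i_j=q\wedge y_j=u_q)$.

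For the induction step, we represent a *table* $(v_{j,q})_{q\le L_{j-1}(t)}$ of elements of sort $j$ as follows. For $j=1$, it consists of $n+1$ variables. For $j\ge2$, it consists of one variable $z_j$ of sort $j-1$, and
$$v_{j,q}=\mathit{down}_{j-1}(\mathit{next}_{j-1}^{\,q}(z_j)).$$
By (F1), every sequence of elements of sort $j$ of this length is a table.

We claim that $J_{t+1}(\bar i,\bar x,\bar y)$ holds iff there exist tables with $v_{j,0}=x_j$, and integers $a_j\le L_{j-1}(t)$ and $b_j<L_j(t)$ with
$$i_j=a_jL_j(t)+b_j\le L_j(t+1),$$
such that for all $j$ and $q$,
$$q<a_j\ \Rightarrow\ v_{j,q+1}=\mathit{next}_j^{L_j(t)}(v_{j,q}),\qquad q=a_j\ \Rightarrow\ y_j=\mathit{next}_j^{\,b_j}(v_{j,q}).\tag{2}$$
If these hold, composing the jumps gives $y_j=\mathit{next}_j^{\,i_j}(x_j)$. Conversely, divide $i_j$ by $L_j(t)$ and take $v_{j,q}=\mathit{next}_j^{\,qL_j(t)}(x_j)$.

Next, regard $j$ and $q$ as tuples of Boolean variables. We express (2) by a condition and a *single* occurrence of $J_t(\bar i',\bar x',\bar y')$, with the primed variables existentially quantified.

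- If $j\notin\{1,\dots,d\}$ or $q>a_j$, the condition requires nothing.
- If $j=1$ and $q\le a_1$, it selects the table entries by a case distinction on $q$. Component 1 of $J_t$ checks the required jump.
- If $2\le j\le d$ and $q\le a_j$, it requires $x'_{j-1}=z_j$ and $i'_{j-1}=q$. Then $v_{j,q}=\mathit{down}_{j-1}(y'_{j-1})$ and $v_{j,q+1}=\mathit{down}_{j-1}(\mathit{next}_{j-1}(y'_{j-1}))$ are available to the condition. Component $j$ of $J_t$ checks the required jump.

Unused components are unconstrained and can be satisfied by jumps of length zero. Thus (2) is $t$-checkable. Lemma 5 quantifies $(j,q)$ universally, and the remaining requirements form a condition. Hence $J_{t+1}$ is $(t+1)$-checkable.

All integers have $O(\log L)=O(h^d\log n)$ bits. Each step therefore adds an amount polynomial in $n+h$ to the size. ∎

### A.3 Proof of Lemma 7

Pad $w$ to length $2^{f(|w|)}$. The padded language is in EXPSPACE. By (V), a deterministic machine computes from $w$, in time $2^{O(f(|w|))}$, a VASS that reaches its final state from the zero vector iff $w$ is in the language.

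The bag machine uses its odd cells as work space and writes *names* on its even cells. It simulates a memory of $2^{O(f(|w|))}$ bits by keeping, for each address, exactly one word named $(0,\mathit{address},\mathit{value})$. A loop over all addresses initializes this memory. To access a bit, the machine guesses its value, takes the corresponding word, and puts back a word with the new value.

With this memory, it computes the VASS and simulates a run of it. The value of counter $i$ is the number of words named $(1,i)$. Increments and decrements are *put* and *take*. All names and addresses have $O(f(|w|))$ bits. ∎

### A.4 Proof of Lemma 8

**Places.** The root has $\bar s=(x,g_1,g_2)$, where $x$ will be a handle and $g_1,g_2$ are Boolean. These two flags assign each stored tuple to a *place*:
$$\mathsf{In}=(0,0),\qquad\mathsf{Bag}=(1,0),\qquad\mathsf{Out}=(1,1),\qquad\mathsf{Tape}=(0,1).$$
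The places other than $\mathsf{Bag}$ are *registers*.

An *action* consists of a source, a target and a test $(i,v)$. It retrieves a handle $x$ from the source place, or picks any handle if the source is *new*. It requires $\mathit{word}(x)_i=v$. It then stores $x$ in the target place, or forgets it if the target is *drop*. When no test is wanted, we take $i=0$ and guess $v$.

**The controller.** A nondeterministic automaton issues actions. It keeps the state and head position of $\mathcal M$, a phase, and a loop index. To *compare* two registers, it loops over $i<L$, guesses $v$, and tests $(i,v)$ on both registers by actions whose source and target coincide. It simulates $\mathcal M$ as follows.

- *Initialize.* Move a new handle to $\mathsf{Tape}$ and test all its bits against the initial tape.
- *Read.* Test $\mathsf{Tape}$ at the head position.
- *Write.* Move a new handle to $\mathsf{In}$. Compare it with $\mathsf{Tape}$, except at the head position, where it must have the written bit. Drop the handle in $\mathsf{Tape}$, move a new one there, compare it with $\mathsf{In}$, and drop the handle in $\mathsf{In}$.
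- *Put.* Move a new handle to $\mathsf{In}$, compare it with $\mathsf{Tape}$, and move it to $\mathsf{Bag}$.
- *Take.* Move a handle from $\mathsf{Bag}$ to $\mathsf{Out}$, compare it with $\mathsf{Tape}$ on the even positions, and drop it.

The controller accepts when $\mathcal M$ does. Its transition relation has a circuit of size polynomial in $|\mathcal M|+n+\log L$.

A handle is moved into a register only when that register is empty. So a register holds at most one tuple, and all tests in a comparison concern the same two words. By induction, $\mathsf{Tape}$ holds the tape of $\mathcal M$ between instructions, and the words in $\mathsf{Bag}$ form a sub-multiset of its bag. Inserting a duplicate tuple can only lose a word, which preserves this invariant. Hence if the controller accepts, so does $\mathcal M$.

Conversely, by (F2), an accepting computation of $\mathcal M$ can be followed with a previously unused handle at every action with source *new*. No word is then lost.

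**The root task.** The root has four internal services, all with pre- and post-condition *true*. Service $\mathit{get}$ retrieves, $\mathit{store}$ inserts, and $\mathit{new}$ and $\mathit{drop}$ make no update. Boolean variables $\bar q,\bar a,\bar q'$ hold a transition of the controller, with $\bar a$ coding its action.

The root has two children. The first is the top task $C$ of the checker for "$\mathit{word}(x)_i=v$", with condition $\alpha$ and formula $\theta$. The second is a leaf $F$ that picks two arbitrary values and returns them to $g_1,g_2$. Thus $F$ can change flags from 0 to 1, or leave them unchanged. This suffices, since the only moves between different places are $\mathsf{In}\to\mathsf{Bag}$ and $\mathsf{Bag}\to\mathsf{Out}$.

An action is carried out by a *round* of six positions:
$$(\mathit{new}\text{ or }\mathit{get}),\quad\sigma^o_C,\quad\sigma^c_C,\quad\sigma^o_F,\quad\sigma^c_F,\quad(\mathit{store}\text{ or }\mathit{drop}).$$
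Let $\mathit{begin}=\mathit{new}\vee\mathit{get}$, and let
$$\xi=\mathbf X(\mathit{begin}\wedge\bar q\text{ is initial})\ \wedge\ \mathbf F(\mathit{begin}\wedge\bar q'\text{ is accepting})\ \wedge\ \mathbf G(\mathit{begin}\to\chi).$$
The formula $\chi$ uses at most six nested $\mathbf X$ operators to state the following.

1. A round starts here, and $(\bar q,\bar a,\bar q')$ is a transition of the controller.
2. If the source is a place, the first service is $\mathit{get}$ and the flags name that place. Otherwise the first service is $\mathit{new}$.
3. Condition $\alpha$ holds for $x$ and the test in $\bar a$, and $[\theta]_C$ holds at the second position.
4. If the target is a place, the flags name it at the fifth position and the last service is $\mathit{store}$. Otherwise the last service is $\mathit{drop}$.
5. Unless $\bar q'$ is accepting, another round follows immediately, and its $\bar q$ equals the present $\bar q'$ bit by bit.

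The variable $x$ does not change during the first five positions of a round. So a run satisfying $\xi$ performs an accepting computation of the controller. Conversely, such a computation, followed by $\mathit{drop}$ forever with constant values, gives a tree that satisfies $\xi$ and uses finitely many values. By Fact 3, the property $\neg\xi$ is as required. The checker has height $h-1$, so the depth is $h$. ∎

## Appendix B. Upper Bounds

### B.1 Proof of Lemma 11

We first show that there are $2^{l^{O(1)}}$ shapes. Call a term *short* if it uses no edge of level $d+1$. By (1), there are fewer than $l$ short terms, so there are $2^{l^{O(1)}}$ possibilities for the graph they span.

Every other term extends a short term along a cycle of level $d+1$, which has no exit. The remaining edges of the shape therefore form a graph of out-degree at most one. This graph is a union of fewer than $l$ walks that start at values of short terms. It has fewer than $l$ sources and fewer than $l$ sinks. By counting degrees, it has no more vertices of in-degree at least two than it has sources.

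Mark all these vertices and the values of the short terms. The graph is then determined by giving, for each of the $O(l)$ marked vertices, the next marked vertex and the distance to it. By (1), each distance is below $\Lambda_{d+1}(2h+1)=2^{N^{O(1)}}$. Since $l\ge N$, the count follows.

A shape has at most $2^{N^{O(1)}}$ vertices, and it is described by a $t$-formula of size $2^{N^{O(1)}}$. Shapes can be listed by going through all labeled graphs of that size.

For a given shape, the numeric variables and the numeric attributes of the vertices can take arbitrary real values in $U$. With arithmetic there are fewer than $m$ such values, and (R) lists the realizable truth values of the numeric atoms. Without arithmetic there are at most $(l+1)^2$ possible numeric atoms, and we list the equality patterns. ∎

In particular, without arithmetic every $t$-formula can be rewritten as a disjunction of types of size at most $2^{l^a}$.

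### B.2 Proof of Lemma 12

Let $H$ be a $t$-shape for $\bar x\,\bar y$, with anchoring relative to $\bar x$. For each anchored vertex $v$, choose a simple path to $v$ from a variable of $\bar x$, and let $\tau_v$ be the corresponding term.

Every edge of level $j$ in $H$ is the last edge of a $t$-term, and that term uses no level above $j$. By (1), $H$ has fewer than $\Lambda_j(t+1)$ such edges. A simple path, even when extended by one edge, repeats no edge. Hence $\tau_v$ is a $(t+1)$-term, and so is $\tau_v.B$ whenever $B$ labels an edge of $H$ leaving $v$ or is a numeric attribute of $v$. This proves (ii).

Let $\chi_H(\bar x)$ be the $(t+1)$-formula stating that:

- each ID variable of $\bar x$ is null, dangling or in a relation as specified by $H$, and if it labels an anchored vertex $v$, it equals $\tau_v$;
- the terms $\tau_v$ have pairwise distinct values;
- $\tau_u.B=\tau_v$ for each edge labeled $B$ from an anchored vertex $u$ to a vertex $v$.

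Obtain $\varphi_H$ from $\varphi$ as follows. Evaluate in $H$ the non-numeric atoms and the atoms with undefined terms. Replace each term denoting a numeric attribute $A$ of an anchored vertex $v$ by $\tau_v.A$. Use one new real variable for each numeric attribute of each free vertex. Let $\bar z$ consist of these variables and the numeric variables of $\bar y$. We claim that, on $U$,
$$\exists\bar y\,\varphi\ \equiv\ \bigvee_H\big(\chi_H\wedge\exists\bar z\,\varphi_H\big).$$

From left to right, take the shape of a witness.

From right to left, suppose that $\chi_H$ and $\varphi_H$ hold. Map each anchored vertex $v$ to the value of $\tau_v$, and map null to itself. For each free vertex, create a tuple with the references given by $H$ and the numeric values given by $\bar z$, or take a new dangling ID if the vertex is dangling. No edge leads from an anchored vertex to a free one, so no existing tuple has to change. The resulting map is injective and preserves labels and edges. Thus every $t$-term evaluates as prescribed by $H$ and $\bar z$, and we obtain a witness for $\varphi$.

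The created IDs can avoid any finite set. Applying the construction to the shape and numeric values of $\bar p\,\bar c$ proves (iii).

For (i), it remains to eliminate $\exists\bar z$. With arithmetic we apply (R) to each of the $2^{l^{O(1)}}$ disjuncts, each of which involves fewer than $m$ real values. Without arithmetic we eliminate quantifiers over pure equality and rewrite the result as a disjunction of types. ∎

### B.3 Proof of Lemma 13

We use induction on the height $i$ of $T$, and put $t=2i-1$. Fix $\beta$. The parameters $\bar p$ are the input and output for $\mathit{Ret}$, and the input alone for $\mathit{Div}$.

The standard translation of LTL gives an automaton with $2^{O(N)}$ states that accepts the finite and infinite local runs with truth values $\beta$. It treats the expressions $[\psi]_C$ as propositions, and uses Büchi acceptance for infinite runs.

**Segments.** The *label* $e$ of a segment records:

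- its first service;
- the automaton states before and after it, and whether a Büchi state is visited;
- its ending, which is the next internal service, a return, or blocking.

Let $\mathit{Seg}_e(\bar p,\bar u,\bar u')$ state that there is a segment with label $e$ and the given input, in which $\bar s$ is first $\bar u$ and last $\bar u'$. Its first valuation must satisfy the post-condition of its first service, or be initial if that service is $\sigma^o_T$. Its last valuation must satisfy the pre-condition of the next internal service, if there is one. If it returns, it must give the output in $\bar p$. Each call must belong to a summary of the child, for the truth values read by the automaton: $\mathit{Ret}$ if the child is closed, and $\mathit{Div}$ otherwise.

A segment has $O(N)$ positions and does not depend on $S$. So $\mathit{Seg}_e$ has an existential definition with $O(N^2)$ variables and $2^{N^{O(1)}}$ disjuncts, built from conditions and the summaries of the children. By the induction hypothesis and Lemma 12(i), it is definable by a $t$-formula.

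**The VASS.** Fix $\bar p$. For a value $\bar c$ of $\bar s$ and a set $P$ of its non-null positions, let $\bar c|P$ be $\bar c$ with all other entries set to null. The *kind* $\kappa$ of $\bar c$ consists of:

1. the tuple obtained from $\bar c$ by writing $*$ for each entry that is free in the $t$-shape of $\bar p\,\bar c$;
2. the set of triples $(e,P,P')$ with $P\subseteq P'$ such that $\mathit{Seg}_e(\bar p,\bar c|P,\bar c|P')$ holds.

We only consider kinds of tuples in $U$. If $P$ contains a position marked $*$, the pair $(\kappa,P)$ has a counter. Otherwise the pair determines the actual tuple $\bar c|P$, and this tuple has a Boolean flag, shared by all pairs that determine it. Counters and flags are initially zero. To *put* on a pair is to increment its counter or set its flag. To *take* from it is to decrement the counter, or to require that the flag is set and clear it.

The states of the VASS $\mathcal V(\bar p)$ are pairs of a service and an automaton state, with extra states for the endings. Each triple $(e,P,P')$ of each kind $\kappa$ gives a step between the states specified by $e$. The step first takes from $(\kappa,P)$ if the first service of $e$ retrieves. It then puts on $(\kappa,P')$ if the next service inserts. Flags are implemented by pairs of complementary counters.

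A run starts at $\sigma^o_T$ and an initial automaton state. For $\mathit{Ret}$, it is accepting if it ends with a return in a final automaton state. For $\mathit{Div}$, it is accepting if it ends by blocking in a final automaton state, or visits Büchi states infinitely often.

We show that $\bar p$ belongs to the summary iff $\mathcal V(\bar p)$ has an accepting run.

**From local runs to the VASS.** Link each segment that begins by retrieving a tuple to the last earlier segment that ends by inserting that tuple. The tuple is not retrieved in between, since it would then have to be inserted again. In particular, each insertion is linked to at most one retrieval, and the links arrange the segments into chains.

Along a chain, entries of $\bar s$ change only from null to non-null. So $\bar s$ stabilizes at some tuple $\bar c$, and all its values on the chain have the form $\bar c|P$. Simulate every segment of the chain by a step of the kind of $\bar c$.

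Every take is then matched with its own earlier put on the same pair, so no counter becomes negative. A flag is not cleared between such a put and take, because its tuple is not retrieved in between. We obtain an accepting run.

**From the VASS to local runs.** Regard each counter as a collection of tokens. If the accepting run is infinite, Dickson's lemma gives a loop that visits a Büchi state, restores the state and the flags, and has a nonnegative effect on every counter. Repeat this loop forever, discarding the surplus tokens after each repetition. In all cases, the number of tokens is now bounded by some $b$.

For each kind choose $b+1$ tuples of that kind, called its *copies*. By Lemma 12(iii), we can arrange that the free entries of each copy occur in no other copy of any kind, and differ from all anchored entries. We build a local run while maintaining this invariant:

- the tuple of every set flag is in $S$;
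- each token on a counter $(\kappa,P)$ owns a copy $\bar c$ of $\kappa$ with $\bar c|P\in S$, and different tokens own different copies.

The tuples mentioned in the invariant are pairwise distinct, because the tuple of a token contains a free entry of its copy.

Consider a step $(e,P,P')$ of kind $\kappa$. If it takes a token, let $\bar c$ be the copy owned by that token. Otherwise let $\bar c$ be any unowned copy of $\kappa$. Append a segment witnessing $\mathit{Seg}_e(\bar p,\bar c|P,\bar c|P')$.

If the segment begins with a retrieval, the invariant shows that $\bar c|P\in S$, and removing this tuple affects no other token or flag. If the step puts a token, that token owns $\bar c$. The invariant is preserved, and further tuples in $S$ do no harm. Consecutive segments fit together, because an internal service preserves only the inputs and performs its insertion before its retrieval.

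Only finitely many triples $(e,\bar c|P,\bar c|P')$ occur. Use one fixed witness for each, with subtrees that use finitely many values, as the induction hypothesis allows. The resulting tree witnesses the summary and uses finitely many values.

**Computing the summary.** List the types $\Theta(\bar p,\bar z)$ for the formulas $\mathit{Seg}_e(\bar p,\bar z|P,\bar z|P')$. A type determines the kind of $\bar z$, with the anchored entries given as $(t+1)$-terms in $\bar p$ by Lemma 12(ii). Convert each $\exists\bar z\,\Theta$ to a $(t+1)$-formula, and list the types for these formulas.

Such a type determines which kinds occur and which of their anchored entries coincide. It therefore determines $\mathcal V(\bar p)$ up to renaming. Decide acceptance for each type by (V), and output the disjunction of the successful types. This is a $2i$-formula.

Let $M$ bound the total size of the summaries up to a given height. The next height needs a constant number of applications of Lemmas 11 and 12(i) to families of formulas, and of multiplications of the size by $2^{N^{O(1)}}$. Without arithmetic, all sizes remain $2^{l^{O(1)}}$. With arithmetic, $\log M$ grows to at most $m^{O(1)}(\log M+l^{O(1)})$. After $h$ heights,
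$$\log M\le m^{O(h)}\,l^{O(1)}=N^{O(h^d)}.$$
In both cases, each VASS has size $2^{N^{O(h^d)}}$, and (V) uses space exponential in this size. ∎

## Appendix C. Proof of Theorem 15

**Upper bounds.** Take a violating tree on a database $D$. Label the segments of each local run as in Appendix B.3; this labeling needs no assumption on the schema. The segments of a local run are then edges of a graph whose $2^{O(N)}$ vertices are pairs of a service and an automaton state.

Since there is no artifact relation, segments can be concatenated along any path of this graph. We may therefore replace the run by an accepting path or lasso with $2^{O(N)}$ segments, keeping its input, output and truth values. Doing this from the root down gives a description of a violating tree with $2^{O(Nh)}$ positions.

Keep only the tuples of $D$ whose IDs are values of variables in this description. Add one dummy tuple with a fresh ID to each relation, and redirect to the dummies all references to deleted tuples. No atom changes its truth value at any position.

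A nondeterministic algorithm can thus guess, in exponential time, the services, automaton states, truth values of atoms and subformulas, ID values and foreign keys. What remains is an existential sentence of exponential size about the numeric values. Satisfiability of such sentences is in NP for equalities and linear arithmetic, and in PSPACE for polynomial arithmetic [6]. Violation is therefore in NEXPTIME and in EXPSPACE, respectively.

**Lower bound.** If the schema is not linearly-cyclic, some relation on a simple cycle has an attribute outside that cycle. Section 3.1 then applies to this cycle and attribute, with $d=1$. So in all cases of the theorem, we have checkers for words of length $L\ge2^h$.

Given a nondeterministic exponential-time machine and an input, choose $h$ polynomial and large enough that a computation table fits in $L$ bits. In the construction of Appendix A.4, make $x$ an input variable of the root and delete the flags and set updates. An action is now just a test on the fixed word $\mathit{word}(x)$.

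A controller with polynomially many state bits checks, cell by cell, that a prefix of this word is an accepting computation table. By (F2) and Fact 3, the property is violated iff the machine accepts. ∎
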